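# Recovering Unbalanced Communities with Limited Memory: Peeling and the Kesten–Stigum Bound Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic block model (SBM) with unbalanced communities, efficient algorithms find the large clusters, remove them, and repeat. Mukherjee, Peng and Zhang call the clusters reached in this way *prominent*. Other clusters can often be found by exhaustive search, and the evidence that they are hard to find rests on conjectures or on restricted families of estimators.

We prove this barrier unconditionally for algorithms with limited memory. Consider a dense $n$-vertex SBM with arbitrary cluster sizes and signal-to-noise ratio $n^{o(1)}$. The prominent clusters can be recovered exactly with $\tilde O(n)$ bits of memory and $O(\log^2 n)$ passes over the edges. Up to a logarithmic factor in the definition of prominence, approximating any other cluster of non-negligible size requires passes $\times$ memory $\ge n^{2-o(1)}$. This holds even with random edge order and unlimited computation.

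For a fixed number of clusters we obtain the exact threshold. If passes $\times$ memory is $o(n^2)$, accuracy is limited by the state evolution of approximate message passing. In particular, balanced communities cannot be recovered better than chance anywhere below the Kesten–Stigum bound.

## 1 Introduction

The SBM is a standard setting for studying the gap between what is statistically possible and what is algorithmically feasible. We consider the following version.

**Definition 1.1 (The $\mathrm{SBM}(n,\pi,p,q)$ model).** Let $\pi_1\ge\dots\ge\pi_k>0$ sum to one. Each vertex $v\in[n]$ gets an independent label $\sigma_v\sim\pi$. Given the labels, pairs become edges independently, with probability $p$ for equal labels and $q<p$ otherwise. The cluster $V_a=\{v:\sigma_v=a\}$ has expected size $s_a=n\pi_a$. We write
$$\delta=\frac{p-q}{\sqrt{q(1-q)}},\qquad \lambda=n\delta^2 .$$

Throughout, $q\in[1/4,3/4]$. This dense regime includes the answers of a noisy faulty oracle [MS17].

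Exhaustive search recovers clusters of size $\Omega(\delta^{-2}\log n)$ [MS17]. Known efficient algorithms need size about $\sqrt n/\delta$, the *small cluster barrier* of Ailon, Chen and Xu [ACX15]. Mukherjee, Peng and Zhang [MPZ22], and later Zurek and Chen [ZC23], reach this size up to logarithmic factors whatever the other clusters look like. Removing recovered clusters lowers the barrier for the rest. This *peeling* leads to the following notion, adapted from [MPZ22].

**Definition 1.2 (Prominent clusters).** The cluster $V_a$ is *$\theta$-prominent* if $\delta s_b\ge\theta\sqrt{s_b+s_{b+1}+\dots+s_k}$ for every $b\le a$.

The optimality result of [MPZ22] assumes the planted clique conjecture and concerns one cluster among singletons. Two questions remain.

1. *Is peeling the best one can do for every profile of cluster sizes?*
2. *Can the barrier be proved, and located exactly, from a resource bound alone?*

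We study these questions with memory as the resource.

**Definition 1.3 (Streaming algorithm).** A *$(P,m)$-algorithm* reads the edge list $P\ge1$ times, in the same order, and keeps $m\ge1$ bits between consecutive edges. Its output is computed from its last state. It knows the model parameters and has free randomness and unlimited computation. In our lower bounds the order is uniformly random.

### 1.1 Our contributions

We answer both questions positively in this model when the signal is weak.

#### 1.1.1 Arbitrary cluster sizes

**Theorem 1.4 (Non-prominent clusters need large memory).** There is an absolute constant $C$ with the following property. Let $\Lambda\ge\max\{\lambda,C\}$ and $\theta=1/(200\sqrt{\ln\Lambda})$. Suppose a $(P,m)$-algorithm with
$$Pm\le n^2/\Lambda^{1000}$$
outputs at most $n$ sets. Then, with probability at least $1-1/\Lambda$, every output set $U$ satisfies $|U\triangle V_a|>s_a/4$ for every cluster that is not $\theta$-prominent and has $s_a\ge\delta^{-2}$.

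**Theorem 1.5 (Prominent clusters need little memory).** There is an absolute constant $C$ with the following property. Fix any partition and edge order, and define prominence from the actual cluster sizes. A polynomial-time algorithm with $O(\log^2n)$ passes and $O(n\log^3n)$ bits exactly recovers all $C\sqrt{\log n}$-prominent clusters with probability $1-O(1/n)$.

Here $p,q$ are taken to be rationals with $O(\log n)$ bits. We make three remarks.

1. For $\lambda=n^{o(1)}$, the product $Pm$ jumps from $\tilde O(n)$ to $n^{2-o(1)}$ as $\theta$ changes by a factor $O(\log n)$. The exponent $2$ is optimal, since $n^2$ bits store the graph.
2. The obstruction is not statistical. For example, take $k=n^{o(1)}$ equal clusters and $k\log n\ll\lambda\ll k^2/\log n$. Exhaustive search recovers every cluster, but Theorem 1.4 applies to all of them.
3. The exponent $1000$ is not optimized. The bound is superlinear only when $\lambda$ is below a small power of $n$, so it does not cover constant $p-q$.

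#### 1.1.2 The exact threshold for a fixed number of clusters

For a positive semidefinite $k\times k$ matrix $Q$, draw $b\sim\pi$ and observe $(\lambda Q)^{1/2}e_b+g$ with $g\sim N(0,I)$. Let $\rho\in\mathbb R^k$ be the posterior distribution of $b$, and put
$$\Psi(Q)=\mathbb E[\rho\rho^\top].$$
The recursion $Q_{j+1}=\Psi(Q_j)$, $Q_0=0$, is the *state evolution* of Bayesian approximate message passing (AMP) [BM11, LKZ15]. For $c\in\mathbb R^k$, write $x^c=(c_{\sigma_v})_{v\in[n]}$ and $\|c\|_\pi^2=\sum_a\pi_ac_a^2$. The mean squared error for $x^c$ at step $j$ of the state evolution is $\|c\|_\pi^2-c^\top Q_jc$.

**Theorem 1.6 (Subquadratic memory cannot beat state evolution).** Fix $k,\pi,\lambda$, a matrix $Q$ with $\Psi(Q)\prec Q$, and a unit vector $c$. Suppose a $(P,m)$-algorithm with $Pm=o(n^2)$ outputs at most $n$ vectors in $[-1,1]^n$. With probability $1-o(1)$, every output $u$ satisfies
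$$\tfrac1n\|x^c-u\|^2\ge\|c\|_\pi^2-c^\top Qc .$$

The map $\Psi$ is monotone, bounded and continuous, so iterating $\Psi+\varepsilon I$ from $0$ converges to an admissible $Q$. If the limit of the state evolution is linearly stable, these matrices tend to it as $\varepsilon\to0$. The bound then matches the error of AMP, which stores $O(n)$ numbers and uses one pass per step.

**Corollary 1.7 (The Kesten–Stigum bound).** Fix $k$, let $\pi$ be uniform, and fix $\lambda<k^2$. If $Pm=o(n^2)$, then with probability $1-o(1)$ the labeling output by a $(P,m)$-algorithm is correct on at most $(1/k+o(1))n$ vertices, under every permutation of the labels.

For $\lambda>k^2$ the leading eigenvectors are known to carry information on the labels (see [BN11]), and power iteration approximates them in $O(\log n)$ passes with $\tilde O(n)$ bits. With unrestricted memory, the threshold is of order $k\log k$ for large $k$ (see [LKZ15, LM19]). Thus the gap conjectured for polynomial time [DKMZ11, LKZ15] holds for subquadratic memory, at exactly the conjectured location.

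### 1.2 Our techniques

We cut the stream into $t$ windows held by $t$ players who communicate on a blackboard. Communication lower bounds for estimation often show that the transcript is nearly independent of the signal. That is false here, because short protocols can run AMP and learn $\Omega(n)$ bits. We instead show that every short protocol obeys the same feedback inequality as AMP.

**A referee.** A referee sees a small sample of labels. It stops the protocol as soon as the transcript, with a little advice, yields an estimate of a prescribed accuracy. We analyze only this stopping time, so errors do not accumulate over the passes.

**Unknown labels give unpredictable neighbor counts.** The evidence about $\sigma_v$ is the number of neighbors of $v$ in each cluster. Our main lemma bounds how well the transcript predicts these counts, even for someone who knows all the labels. To prove it, we draw many independent labelings from one player's posterior. The transcript predicts the counts equally well for each of them. After subtracting their common mean, these labelings are nearly orthogonal. Good predictions would therefore reveal too many directions of too many rows of the adjacency matrix.

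**Unpredictable counts keep the labels unknown.** Given the labels and the transcript, the players' inputs are independent. Consequently the transcript says no more about $\sigma_v$ than the Gaussian observation defining $\Psi(Q)$. If $\Psi(Q)\prec Q$, this is too little to have triggered the referee.

### 1.3 Other related work

Celentano, Montanari and Wu [CMW20] proved that AMP is optimal among first-order methods with a constant number of iterations. Montanari and Wein [MW22] proved a similar result for constant-degree polynomials. Sohn and Wein [SW25] and Chin, Mossel, Sohn and Wein [CMSW25] established the Kesten–Stigum threshold for low-degree estimators. These results restrict the form of the algorithm, and low-degree hardness does not imply computational hardness in general [Mao26].

Algorithms for the SBM with limited memory appear in [YLP14, LPZ23]. Communication arguments give memory lower bounds for planted clique [RWYZ21] and tensor PCA [DH24]. Related tools come from distributed estimation [BGMNW16, BHÖ20], and memory–query tradeoffs for correlation clustering are studied in [GHP26]. We know of no earlier superlinear memory lower bound that reaches the spectral threshold of the SBM.

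Stopping a computation once it knows too much is an idea familiar from Raz [Raz16]. We also use correlation rounding [Mon08, RT12] and McLeish's product method [McL74].

**Layout of the paper.** Section 2 collects tools. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 lists open problems.

## 2 Preliminary Notations and Tools

Put $X_e=(A_e-q)/\sqrt{q(1-q)}$, where $A$ is the adjacency matrix. Let $\mu$ be the law of $X$ under $G(n,q)$, so its entries are independent with mean $0$ and variance $1$. The law $\mu_\sigma$ of $X$ given the labels has density $\prod(1+\delta X_e)$ with respect to $\mu$, where the product is over pairs with equal labels. Hence
$$\mathrm{KL}(\mu_\sigma\|\mu)\le\tbinom n2\delta^2\le\lambda n. \tag{1}$$
We write $J$ for the all-ones matrix and measure information in nats. Both of the next two facts can be found in [BLM13].

**Theorem 2.1 (Talagrand).** If $X$ has independent coordinates in $[-2,2]$ and $f$ is convex and $1$-Lipschitz, then $\ln\mathbb E e^{z(f(X)-\mathbb Ef(X))}\le Cz^2$ for all real $z$, with $C$ absolute.

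**Theorem 2.2 (Shearer).** Let $\mu$ be a product measure, and consider sets of coordinates such that each coordinate lies in at most two sets. For any measure $\nu$, the marginals on these sets satisfy $\sum_j\mathrm{KL}(\nu_j\|\mu_j)\le2\,\mathrm{KL}(\nu\|\mu)$.

For a positive semidefinite matrix $G$, let $\mathrm{tr}_h(G)$ be the sum of its eigenvalues after each is capped at $h$.

**Lemma 2.3.** Let $\nu$ be a law on a subset of the coordinates of $X$, with relative entropy $\kappa$ to the corresponding marginal of $\mu$. For every matrix $U$ with at most $K$ rows, every vector $g$ and every $h>0$,
$$\mathbb E_\nu\|UX-g\|^2\ge\mathrm{tr}_h(UU^\top)-O\big(h\sqrt{K(1+\kappa)}\big).$$

*Proof.* Choose a contraction $D$ such that $DU$ has the singular values of $U$ capped at $\sqrt h$. Put $F=\|DU\|_F^2=\mathrm{tr}_h(UU^\top)\le Kh$. The function $f(X)=\|D(UX-g)\|$ is convex and $\sqrt h$-Lipschitz, and $\mathbb E_\mu f^2\ge F$.

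By Theorem 2.1, $f$ has variance $O(h)$ under $\mu$, so $\mathbb E_\mu f\ge\sqrt F-O(\sqrt h)$. The same theorem and the Donsker–Varadhan inequality give $\mathbb E_\nu f\ge\mathbb E_\mu f-O(\sqrt{h\kappa})$. Therefore $\mathbb E_\nu f^2\ge F-O(\sqrt{Fh(1+\kappa)})$. ∎

**Lemma 2.4 (Correlation rounding).** Let $x\in[-1,1]^n$ and an observation be jointly distributed. A *pin* is a uniformly random index $w$ together with a fresh random sign of mean $x_w$. There is a number $\ell\le n/t$ such that the covariance $\Sigma$ of $x$, given the observation and $\ell$ pins, satisfies $\mathbb E\|\Sigma\|_F^2\le nt$.

*Proof.* The sign has conditional variance at most $1$ and conditional covariance $\Sigma_{ww'}$ with $x_{w'}$. By linear regression, one more pin lowers $\mathbb E\,\mathrm{tr}\,\Sigma$ by at least $\mathbb E\|\Sigma\|_F^2/n$. The trace starts at most $n$, so one of the first $\lceil n/t\rceil$ pins lowers it by at most $t$. ∎

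## 3 The algorithm in the SBM

We project fresh rows onto the leading spectral subspace, as in [Vu18, MPZ22]. To save memory, we replace the projection by a polynomial filter and a random sketch, as in compressive spectral clustering [TPGV16].

Let $\theta=C\sqrt{\log n}$. For a scale $s$, define
$$\varphi(z)=\Pr\Big[\mathrm{Bin}\Big(r,\frac{z+3s}{6s}\Big)\ge\Big(\frac12+\frac1{400}\Big)r\Big],$$
a polynomial of degree at most $r$. For a suitable $r=O(\log n)$, it maps $[-3s,3s]$ into $[0,1]$, is at most $1/n$ on $[-3s,s/100]$, and is at least $1-1/n$ on $[s/50,3s]$.

**Algorithm 1: StreamingPeel.** Start with $R=[n]$. For $s=n,n/2,n/4,\dots$, while $s\ge1$:

1. If $|R|<s$, go to the next scale. Otherwise, if $2\delta s<\theta\sqrt{|R|}$, stop.
2. Assign each vertex of $R$ at random to one of $U_1,U_2,U_3$.
3. For $U=U_1$ and then $U=U_2$:
   - Let $W=I+(A_{U,U}-q(J-I))/(p-q)$.
   - For $v\in R\setminus U$, let $y_v=\varphi(W)(A_{U,v}-q\mathbf 1)/(p-q)$. Compute Johnson–Lindenstrauss sketches of these vectors with distortion $1\%$.
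   - Keep the vertices whose sketch has norm at least $0.3\sqrt s$. Link two kept vertices if their sketches are within $0.1\sqrt s$.
4. Output the connected components of the links that have size at least $s$, and remove them from $R$.

**Proof of Theorem 1.5.** Suppose that at scale $s$ the set $R$ is the union of the clusters of size less than $2s$, and that Step 2 is reached. Then $\sqrt{|R|}/\delta\le2s/\theta$ and $\delta^2s\ge\theta^2/4$. Fix a small constant $\varepsilon$. For large $C$, all estimates below hold together with probability $1-n^{-2}$.

Each cluster of size at least $s$ has at least $s/4$ vertices in each $U_j$. The matrix $\mathbb EW$ consists of all-ones blocks, and the standard norm bound for random matrices gives
$$\|W-\mathbb EW\|=O\big((\sqrt{|R|}+\sqrt{\log n})/\delta\big)\le\varepsilon s.$$
By Weyl's inequality, at most $200|R|/s$ eigenvalues of $W$ exceed $s/100$. Thus $\|\varphi(W)\|\le1$ and $\|\varphi(W)\|_F^2\le200|R|/s+1$.

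Let $x$ be the indicator of the part of $v$'s cluster inside $U$, and let $\ell=\|x\|^2$. The column $A_{U,v}$ is independent of $W$, so Theorem 2.1 gives
$$\|y_v-\varphi(W)x\|=O\big((\|\varphi(W)\|_F+\sqrt{\log n})/\delta\big)\le\varepsilon\sqrt s.$$
If $\ell<s/25$, then $v$ is not kept. Otherwise, since $\|(W-\ell I)x\|\le\varepsilon s\|x\|$, the component of $x$ on eigenvalues below $s/50$ has norm at most $50\varepsilon\|x\|$. Hence $\|y_v-x\|\le0.01\sqrt s$.

It follows that two kept vertices are linked exactly when they share a cluster. Moreover, every vertex of $R\setminus U$ in a cluster of size at least $s$ is kept. The two runs overlap in $U_3$, so Step 4 outputs exactly these clusters, and the assumption on $R$ holds at the next scale.

If a prominent cluster remains, then the largest remaining cluster is prominent and has size less than $2s$. So Step 1 does not stop early.

Finally, the sketch uses a random sign matrix $\Omega$ with $O(\log n)$ columns. Horner's rule computes $\varphi(W)\Omega$ in $O(\log n)$ passes, using exact rationals with $O(\log^2n)$ bits. One more pass gives all the sketches. The links can be recomputed from the sketches and need not be stored. There are $O(\log n)$ scales. ∎

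## 4 Lower bounds

In Sections 4.1–4.4, $t$ is an integer larger than an absolute constant, and
$$\max\{1,\lambda\}\le\Lambda\le t\le n^{1/10},\qquad Pm\le n^2/t^6. \tag{2}$$
Implied constants in these sections are absolute. In particular, they do not depend on $k$.

### 4.1 From streams to protocols

Generate the random order by giving every pair of vertices an independent uniform time in $[0,1)$. Player $i\in[t]$ holds the entries $X^i$ whose times lie in $[(i-1)/t,i/t)$. Let $N_i(v)$ be the set of $w$ such that player $i$ holds the pair $vw$.

With probability at least $1-1/n$, for all $i,v$ and all $f,g\in[0,1]^n$,
$$|N_i(v)|\le\frac{2n}t,\qquad\Big|\sum_vf_v\sum_{w\in N_i(v)}g_w-\frac1t\sum_vf_v\sum_wg_w\Big|\le3n^{3/2}. \tag{3}$$
This follows from Chernoff–Hoeffding bounds. For the second inequality, take a union bound over $0/1$ vectors and extend by bilinearity.

Fix such times and the algorithm's coins. All bounds below are uniform in these choices.

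The players simulate the algorithm by writing its state on a blackboard after each window. This is a deterministic protocol with $B=tPm\le n^2/t^5$ bits. The inputs consistent with any prefix of the transcript form a rectangle $R_1\times\dots\times R_t$.

### 4.2 The referee

Fix a family $\mathcal C\subset[-1,1]^k$ of at most $n$ vectors and a level $y_c\ge0$ for each $c\in\mathcal C$. Put $D_c=\|c\|_\pi^2-y_c$. Say that $u\in[-1,1]^n$ *fits* $\sigma$ for $c$ if $\|x^c-u\|^2\le D_cn$. We allow the protocol to output up to $n^2$ vectors.

For each $c\in\mathcal C$ and each possible prefix $\omega$, we build a list greedily. Use the law of $\sigma$ given that the transcript starts with $\omega$. Call $\sigma$ *covered* if a vector already in the list fits it. While some $u$ fits an uncovered set of labelings of mass at least $e^{-n/\sqrt t}$, add $u$. The list ends with at most $e^{n/\sqrt t}$ vectors, and
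$$\Pr[\sigma\text{ is uncovered and }u\text{ fits }\sigma\mid\text{prefix }\omega]<e^{-n/\sqrt t}\quad\text{for every }u. \tag{4}$$
If $\omega$ is a complete transcript, also add the outputs to the list.

Let $\eta=t^{-1/8}$. The referee draws a sample $T$ of $\lceil\eta n\rceil$ independent uniform vertices and sees their labels. It reads the transcript bit by bit. It raises an *alarm* at the first prefix where, for some $c$, a listed vector $u$ has average squared error at most $D_c+\eta$ on $T$. It then stops and selects one such pair $(c,u)$ by a fixed rule.

Let $\mathcal E_c$ be the event that it selects $c$. Let $S$ be the prefix at which it stops, or the whole transcript if there is no alarm.

The sample is independent of $\sigma$ and of the lists along the full transcript. By Hoeffding's inequality, it estimates the mean squared error of a given vector to within $\eta$, except with probability $2e^{-\eta^3n/8}$. A union bound shows that, with probability at least $1-1/n$, it does so for all these vectors. In that case we call $T$ *accurate*, and:

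- (A1) $\sigma$ is uncovered at every proper prefix of $S$.
- (A2) On $\mathcal E_c$, the selected vector satisfies $\|x^c-u\|^2\le(D_c+2\eta)n$.
- (A3) If there is no alarm, no output fits $\sigma$ for any $c\in\mathcal C$.

Let $\mathcal F=(\sigma,T,S)$, and let $R=R_1\times\dots\times R_t$ be the rectangle of $S$. The referee sees $X$ only through the transcript. Therefore, **given $\mathcal F$, the inputs $X^i$ are independent, with laws $\mu_\sigma(\cdot\mid R_i)$.** These laws depend only on $(\sigma,S)$.

**Lemma 4.1.** $\sum_iI(\sigma;X^i\mid S)\le\Lambda n$.

*Proof.* Mutual information is at most the expected divergence from any reference law that does not depend on $\sigma$. Using $\mu(\cdot\mid R_i)$ as the reference, the sum is at most $\mathbb E\,\mathrm{KL}(\mu_\sigma(\cdot\mid R)\,\|\,\mu(\cdot\mid R))$. For fixed $(\sigma,T)$, the possible rectangles $R$ partition the inputs. The chain rule bounds the last expression by $\mathbb E\,\mathrm{KL}(\mu_\sigma\|\mu)$, and (1) applies. ∎

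### 4.3 The transcript cannot predict neighbor counts

Define vectors $Z_{v,i}\in\mathbb R^k$ of centered neighbor counts by
$$Z_{v,i}(a)=\delta\sum_{w\in N_i(v)\cap V_a}\big(X_{vw}-\mathbb E[X_{vw}\mid\sigma]\big).$$
For fixed $v$ and given $\sigma$, they are independent over $i$. For $c\in[-1,1]^k$, the variable $\langle c,Z_{v,i}\rangle$ has conditional $L^4$ norm $O(\sqrt{\Lambda/t})$. Put
$$M_{v,i}=\mathbb E[Z_{v,i}\mid\mathcal F],\qquad M_v=\sum_iM_{v,i},\qquad H_v=\sum_iM_{v,i}M_{v,i}^\top .$$
For $c\in[-1,1]^k\setminus\mathcal C$, set $y_c=\|c\|_\pi^2$ and $D_c=0$.

**Lemma 4.2 (Main lemma).** For every $c\in[-1,1]^k$,
$$\frac1n\sum_v\mathbb E\Big(\frac{c^\top H_vc}{\lambda}-y_c\Big)_+=O\Big(\frac\Lambda{\sqrt t}\Big).$$

*Proof.* Write $x=x^c$. Let $\chi_v=\chi_v(\sigma,S)$ be the indicator of $c^\top H_vc>\lambda y_c$, and let $\bar\chi=\frac1n\sum_v\chi_v$. Let $\Delta_{v,i}$ be the variance of $\sum_{w\in N_i(v)}x_wX_{vw}$ given $\mathcal F$. Then
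$$\delta^{-2}c^\top H_vc=\mathbb E\Big[\delta^{-2}\sum_i\langle c,Z_{v,i}\rangle^2\;\Big|\;\mathcal F\Big]-\sum_i\Delta_{v,i}.$$
Given $\sigma$, the quantity in brackets has mean $\|x\|^2+O(\delta n+1)$ and variance $O(n^2/t)$. It is therefore within $O(n/\sqrt t)$ of $n\|c\|_\pi^2$ in $L^1$. So it suffices to prove
$$\frac1n\sum_{v,i}\mathbb E[\chi_v\Delta_{v,i}]\ge nD_c\,\mathbb E\bar\chi-O(n\Lambda/\sqrt t). \tag{5}$$
This is trivial for $c\notin\mathcal C$, so assume $c\in\mathcal C$.

**Step 1: each player's estimate is poor.** Let $\mathcal A_i$ consist of $S$, $X^i$, and the pins that Lemma 2.4 provides for this observation. Put
$$\bar x_i=\mathbb E[x\mid\mathcal A_i],\qquad\xi_i=x-\bar x_i,\qquad I_i=I(\sigma;\mathcal A_i\mid S).$$
Each pin reveals at most one bit about $\sigma$, so Lemma 4.1 gives $\sum_iI_i\le2\Lambda n$.

For a nonempty string $\omega$, let $\omega^-$ be $\omega$ without its last bit. Let $\mathcal B_i$ be the event that $S$ is nonempty, $\sigma$ is uncovered at $S^-$, and $\bar x_i$ fits $\sigma$. Let $\iota$ be the information density of $\sigma$ and $\mathcal A_i$ given $S$. For every labeling $\sigma_0$,
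$$\Pr[\sigma=\sigma_0,S=\omega,\mathcal A_i=\alpha]\le e^{\iota}\,\Pr[\sigma=\sigma_0,\text{ prefix }\omega^-]\,\Pr[\mathcal A_i=\alpha\mid S=\omega].$$
We also have $\sum_\omega\Pr[\text{prefix }\omega^-]\le2B$ and $\mathbb E\iota_+\le I_i+1$. Split according to whether $\iota\le n/(2\sqrt t)$, and use (4) and Markov's inequality:
$$\Pr[\mathcal B_i]\le2Be^{-n/(2\sqrt t)}+2(I_i+1)\sqrt t/n .$$
The average of this bound over $i$ is $O(\Lambda/\sqrt t)$.

If $S$ is empty, then $H_v=0$ for all $v$, so $\bar\chi=0$. If $S$ is nonempty, $T$ is accurate and $\mathcal B_i$ fails, then (A1) gives $\|\xi_i\|^2>D_cn$. Hence
$$\frac1t\sum_i\mathbb E[\bar\chi\|\xi_i\|^2]\ge nD_c\,\mathbb E\bar\chi-O(n\Lambda/\sqrt t). \tag{6}$$

**Step 2: posterior samples reveal little about a typical row.** Fix $i$, and put $K=\lceil n/t^4\rceil$ and $h=8n/t$. Draw $\sigma^1,\dots,\sigma^K$ independently from the law of $\sigma$ given $\mathcal A_i$. Each pair $(\sigma^l,\mathcal A_i)$ has the law of $(\sigma,\mathcal A_i)$. Let $x^l$ be the vector $x$ computed from $\sigma^l$, and put $\xi^l=x^l-\bar x_i$ and $\mathcal D=(S,\sigma^1,\dots,\sigma^K)$.

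By conditional independence, $I(\mathcal A_i;\sigma^1,\dots,\sigma^K\mid S)\le KI_i$. The entropy of $S$ is at most $B+1$. Together with (1), this shows that the law of $X^i$ given $\mathcal D$ has expected divergence at most $\Lambda n+B+1+KI_i$ from $\mu$.

Let $\kappa_v$ be the corresponding divergence for the row $(X_{vw})_{w\in N_i(v)}$. Each pair lies in two rows, so Theorem 2.2 and (2) give
$$\frac1n\sum_v\frac{1+\mathbb E\kappa_v}K=O\Big(\frac1t+\frac{I_i}n\Big). \tag{7}$$

**Step 3: a typical row is unpredictable.** Fix $v$ and write $N=N_i(v)$. Call $l$ *selected* if $\chi_v(\sigma^l,S)=1$. Let $U$ and $\Xi$ be the matrices with rows $x^l|_N$ and $\xi^l|_N$, for selected $l$.

The conditional mean of $\sum_{w\in N}x_wX_{vw}$ given $(\sigma,S)$ is a function of $(\sigma,S)$. Let $g_l$ be its value at $(\sigma^l,S)$. Both $U$ and $g$ are determined by $\mathcal D$. Applying Lemma 2.3 conditionally on $\mathcal D$ gives
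$$K\,\mathbb E[\chi_v\Delta_{v,i}]=\mathbb E\|UX_{v,N}-g\|^2\ge\mathbb E\,\mathrm{tr}_h(UU^\top)-O\big(h\sqrt{K(1+\mathbb E\kappa_v)}\big). \tag{8}$$

The matrix $U-\Xi$ has rank at most one. By interlacing, $\mathrm{tr}_h(UU^\top)\ge\mathrm{tr}_h(\Xi\Xi^\top)-h$.

Let $\Gamma$ be the off-diagonal part of $\Xi\Xi^\top$. The diagonal entries are at most $4|N|\le h$, so $\Xi\Xi^\top\preceq hI+\Gamma$. The total amount by which its eigenvalues exceed $h$ is then at most the nuclear norm of $\Gamma$. Thus
$$\mathrm{tr}_h(\Xi\Xi^\top)\ge\|\Xi\|_F^2-\sqrt K\|\Gamma\|_F .$$
For $l\ne l'$, conditional independence and Lemma 2.4 give $\mathbb E\langle\xi^l|_N,\xi^{l'}|_N\rangle^2\le nt$. So $\mathbb E\|\Gamma\|_F\le K\sqrt{nt}$, regardless of which samples are selected.

Substitute into (8), divide by $K$, and use $\sqrt{Knt}=O(h/\sqrt t)$:
$$\mathbb E[\chi_v\Delta_{v,i}]\ge\mathbb E\Big[\chi_v\sum_{w\in N_i(v)}\xi_i(w)^2\Big]-O(h)\Big(\frac1{\sqrt t}+\sqrt{\frac{1+\mathbb E\kappa_v}K}\Big).$$

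Average over $v$. Apply (3) to the vectors $(\chi_v)_v$ and $(\xi_i(w)^2/4)_w$, and use (7) with Jensen's inequality:
$$\frac1n\sum_v\mathbb E[\chi_v\Delta_{v,i}]\ge\frac1t\mathbb E[\bar\chi\|\xi_i\|^2]-O(\sqrt n)-O\Big(\frac nt\sqrt{\frac1t+\frac{I_i}n}\Big).$$
Summed over $i$, the error terms are $O(n\sqrt{\Lambda/t})$. Now (6) gives (5). ∎

### 4.4 The posterior of one label

Let $\sigma^{v\to a}$ be $\sigma$ with the label of $v$ changed to $a$. Define
$$L_v(a)=\frac{\mu_{\sigma^{v\to a}}(R)}{\mu_\sigma(R)},\qquad\rho_v(a)=\frac{\pi_aL_v(a)}{\sum_b\pi_bL_v(b)} .$$
If $v\notin T$, the referee's rule does not use $\sigma_v$. In that case $\rho_v$ is the law of $\sigma_v$ given $(\sigma_{-v},T,S)$. These data also determine the alarm and the selected vector.

**Lemma 4.3.** Fix $v$ and $a$, and let $d=e_a-e_{\sigma_v}$. For $0<z\le1$,
$$\Pr\Big[\big|\ln L_v(a)-\langle d,M_v\rangle+\tfrac12d^\top H_vd\big|>z\Big]=O\Big(\frac{\Lambda^2}{z\sqrt t}\Big).$$

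*Proof.* Condition on $\sigma$. We have $L_v(a)=\prod_i\mathbb E[\ell_i\mid\mathcal F]$, where $\ell_i=\prod_{w\in N_i(v)}(1+\zeta_w)$ and $1+\zeta_w$ is the likelihood ratio of the entry $X_{vw}$. The $\zeta_w$ are independent and centered, and
$$\zeta_w=\delta\,d_{\sigma_w}\big(X_{vw}-\mathbb E[X_{vw}\mid\sigma]\big)+O(\delta^2).$$
Expanding the product gives $\ell_i=1+\langle d,Z_{v,i}\rangle+r_i$, where the $r_i$ are independent, centered, and of $L^2$ norm $O(\Lambda/t)$.

Put $m_i=\langle d,M_{v,i}\rangle$ and $r_i'=\mathbb E[r_i\mid\mathcal F]$. Except with probability $O(\Lambda^2/t)$, all $|m_i|$ and $|r_i'|$ are at most $1/4$. In that case
$$\ln L_v(a)=\sum_i\Big(m_i-\tfrac12m_i^2+r_i'+O\big(|m_i|^3+|m_ir_i'|+r_i'^2\big)\Big).$$
By Jensen's inequality, $\mathbb E|\sum_ir_i'|\le\mathbb E|\sum_ir_i|=O(\Lambda/\sqrt t)$. The other error terms have total expectation $O(\Lambda^{3/2}/\sqrt t)$. Markov's inequality finishes the proof. ∎

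From now on, $v$ is an independent uniformly random vertex, and we include it in $\mathcal F$.

**Lemma 4.4.** For $c\in\mathcal C$,
$$y_c\Pr[\mathcal E_c]\le\mathbb E\big[\mathbf 1_{\mathcal E_c}\mathbf 1_{v\notin T}\langle c,\rho_v\rangle^2\big]+O(\eta).$$

*Proof.* Let $u$ be the selected vector. By (A2) and the concentration of $\|x^c\|^2/n$, the left side is at most $\mathbb E[\mathbf 1_{\mathcal E_c}(2u_vc_{\sigma_v}-u_v^2)]+O(\eta)$. The event $v\in T$ contributes $O(\eta)$. On its complement, condition on $(v,\sigma_{-v},T,S)$ and use $2u_v\langle c,\rho_v\rangle-u_v^2\le\langle c,\rho_v\rangle^2$. ∎

### 4.5 Proof of Theorem 1.4

**Reduction to the non-prominent clusters.** Let $n_0$ be the sum of $s_a$ over the non-prominent clusters. Each of them has $\delta s_a<\theta\sqrt{n_0}$. We may assume $n_0\ge\delta^{-2}\ge n/\Lambda$, since otherwise there is nothing to prove. As $Pm\ge1$, we also have $n\ge\Lambda^{500}$.

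Fix the set of vertices in non-prominent clusters. Its size $n'$ lies in $[n_0/2,2n_0]$, except with probability $O(1/n)$. Also fix the labels of the other vertices, and the edges and times of all pairs touching them. These data are independent of the remaining labels, and the players can insert the fixed edges themselves. We obtain a protocol for an SBM on $n'$ vertices, with $\pi'_a=s_a/n_0$ and $\lambda'=n'\delta^2$.

Take
$$t=\lceil\Lambda^{48}\rceil,\qquad y=\frac1{1000\lambda'\ln\Lambda}.$$
Then (2) holds for the new instance, and
$$\eta\le\Lambda^{-6},\qquad y\ge\Lambda^{-2},\qquad(\pi_a')^2\le y/20\ \text{ for all }a .$$
Let $\mathcal C=\{e_a:\pi'_a\ge y\}$, with all levels equal to $y$.

If $s_a\ge\delta^{-2}$, then $\pi'_a\ge1/(2\lambda')\ge2y$, and so $D_{e_a}n'\ge s_a/4$. A set $U$ with $|U\triangle V_a|\le s_a/4$ therefore gives an indicator vector that fits $\sigma$. By (A3), it suffices to show that an alarm has probability $O(\Lambda^{-2})$. We now drop the primes.

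**Likelihood ratios stay bounded.** Fix labels $a,b$. Put $d=e_b-e_a$ and $\gamma=8\lambda y=0.008/\ln\Lambda$. Since $d^\top H_vd\le2H_v(a,a)+2H_v(b,b)$, Lemma 4.2 gives
$$\Pr[d^\top H_vd>\gamma]=O(\Lambda^{-6}).$$

Let $\beta=1/(4\gamma)$, $z_i=-\beta\langle d,Z_{v,i}\rangle$ and $\bar z_i=\mathbb E[z_i\mid\mathcal F]$. The $z_i$ are independent given $\mathcal F$, and they are independent and centered given $(\sigma,v)$. Since $(1+z)_+\le1+z+z^4$,
$$\mathbb E\prod_i(1+\bar z_i)_+\le\mathbb E\prod_i(1+z_i)_+\le\exp\big(O(\beta^4\Lambda^2/t)\big)\le2 .$$
Except with probability $O(\Lambda^{-6})$, all $|\bar z_i|$ are at most $1/2$. In that case the product on the left is at least $\exp(-\beta\langle d,M_v\rangle-\beta^2d^\top H_vd)$. Markov's inequality gives
$$\Pr[\langle d,M_v\rangle\le-1/2]\le2e^{-1/(16\gamma)}+O(\Lambda^{-6})=O(\Lambda^{-6}).$$
By Lemma 4.3 with $z=1/4$, we get $\Pr[\sigma_v=a,\ L_v(b)<1/e]=O(\Lambda^{-6})$.

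Now average over $b\sim\pi$. If $\sigma_v=a$ and the labels with $L_v(b)\ge1/e$ have mass at least $1/2$, then $\rho_v(a)\le2e\pi_a$. Markov's inequality therefore yields
$$\Pr[\sigma_v=a,\ \rho_v(a)>6\pi_a]=O(\Lambda^{-6}).$$

**An alarm is unlikely.** Let $\mathcal E=\mathcal E_{e_a}$. By Lemma 4.4 and the posterior property of $\rho_v$,
$$y\Pr[\mathcal E]\le\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{v\notin T}\mathbf 1_{\sigma_v=a}\,\rho_v(a)\big]+O(\eta)\le6\pi_a^2\Pr[\mathcal E]+O(\Lambda^{-6}).$$
The last step uses $\mathbb E\big||V_a|/n-\pi_a\big|\le n^{-1/2}$. Since $6\pi_a^2\le0.3y$, we obtain $\Pr[\mathcal E]=O(\Lambda^{-4})$. A union bound over the at most $1/y\le\Lambda^2$ elements of $\mathcal C$ completes the proof. ∎

### 4.6 Proof of Theorem 1.6

Constants may now depend on the fixed parameters. Take $\Lambda=\max\{1,\lambda\}$, and let $t\to\infty$ slowly enough that (2) holds. Choose $\varepsilon>0$ with $\Psi(Q)\preceq Q-\varepsilon I$.

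Let $\mathcal C$ be a finite $\varepsilon/(16\|Q\|)$-net of the unit sphere that contains the given vector. Put $y_c=c^\top Qc-\varepsilon/2$. By (A3), it suffices to prove $\Pr[\mathcal E_c]\to0$ for each $c\in\mathcal C$. Suppose instead that, along a subsequence, the probability of some $\mathcal E=\mathcal E_c$ stays bounded away from zero.

By Lemma 4.2, with probability $1-o(1)$ every $z\in\mathcal C$ satisfies $z^\top H_vz\le\lambda(z^\top Qz-\varepsilon/4)$. The net property then gives first $\|H_v\|\le2\lambda\|Q\|$, and next $H_v\preceq\lambda Q$.

Write $d_a=e_a-e_{\sigma_v}$ and
$$\hat L(a)=\exp\big(\langle d_a,M_v\rangle-\tfrac12d_a^\top H_vd_a\big).$$
Let $\mathcal G$ be the event that $H_v\preceq\lambda Q$ and $|\ln L_v(a)-\ln\hat L(a)|\le t^{-1/4}$ for all $a$. By Lemma 4.3, $\Pr[\mathcal G]\to1$. With a fresh $g\sim N(0,I)$, define
$$G=M_v+(\lambda Q-H_v)^{1/2}g\quad\text{on }\mathcal G,\qquad G=0\quad\text{otherwise}.$$

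**Claim.** Conditionally on $\mathcal E$, the pair $(\sigma_v,G)$ converges in law to $\pi\otimes N(0,\lambda Q)$.

Fix $z\in\mathbb R^k$ and let $W_v=\prod_{j=1}^t(1+\mathrm i\langle z,Z_{v,j}\rangle)$. Given $\sigma$, it has mean $1$ and bounded second moment. Conditional independence given $\mathcal F$ yields
$$\mathbb E[W_v\mid\mathcal F]=\prod_j(1+\mathrm i\langle z,M_{v,j}\rangle)=\exp\big(\mathrm i\langle z,M_v\rangle+\tfrac12z^\top H_vz\big)+o(1)$$
in probability. Here we use that $\max_j|\langle z,M_{v,j}\rangle|\to0$ in probability and that $H_v$ is bounded on $\mathcal G$. By uniform integrability,
$$\mathbb E[e^{\mathrm i\langle z,G\rangle}\mid\mathcal F]-e^{-\lambda z^\top Qz/2}\,\mathbb E[W_v\mid\mathcal F]\to0\quad\text{in }L^1 .$$

For distinct vertices $w,w'$, the variables $W_w$ and $W_{w'}$ share only the entry $X_{ww'}$. Their covariance given $\sigma$ is $O(\delta^2)$. Hence $\frac1n\sum_{w\in V_a}W_w\to\pi_a$ in $L^2$, and
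$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\sigma_v=a}e^{\mathrm i\langle z,G\rangle}\big]=\Pr[\mathcal E]\,\pi_a\,e^{-\lambda z^\top Qz/2}+o(1).$$
This proves the claim.

**Comparison with the Gaussian observation.** On the positive orthant, define
$$F(L)=\frac{(\sum_a\pi_ac_aL(a))^2}{\sum_a\pi_aL(a)} .$$
This function is convex and Lipschitz, and $0\le F(L)\le\sum_a\pi_aL(a)$.

For any label $b$, on $\{v\notin T\}$ the law of $(v,\sigma_{-v},T,S)$ has density $\sum_a\pi_aL_v(a)$ with respect to its law given $\sigma_v=b$. Averaging over $b\sim\pi$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{v\notin T}\langle c,\rho_v\rangle^2\big]=\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{v\notin T}F(L_v)\big]\le\mathbb E\big[\mathbf 1_{\mathcal E\cap\mathcal G}F(\hat L)\big]+o(1).$$
The last step uses $\mathbb EL_v(a)^2\le e^{O(\lambda)}$, which holds because $L_v(a)$ is a conditional expectation of the likelihood ratio of one row.

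Let $L^G(a)=\exp(\langle d_a,G\rangle-\frac\lambda2d_a^\top Qd_a)$. On $\mathcal G$ we have $\hat L=\mathbb E[L^G\mid\mathcal F]$, so Jensen's inequality gives $F(\hat L)\le\mathbb E[F(L^G)\mid\mathcal F]$. On $\mathcal G$ we also have $\mathbb E[L^G(a)^2\mid\mathcal F]=O(L_v(a)^2)$, so $F(L^G)$ is uniformly integrable.

Under the limit law in the claim, $L^G$ is the vector of likelihood ratios of the Gaussian observation defining $\Psi(Q)$. The same change of measure shows that $F(L^G)$ has mean $c^\top\Psi(Q)c$ under that law. Lemma 4.4 now gives
$$\big(c^\top Qc-\varepsilon/2\big)\Pr[\mathcal E]\le c^\top\Psi(Q)c\,\Pr[\mathcal E]+o(1)\le\big(c^\top Qc-\varepsilon\big)\Pr[\mathcal E]+o(1).$$
This contradicts the choice of $\mathcal E$. ∎

**Proof of Corollary 1.7.** Take $Q=J/k^2+\gamma I$ with $\gamma>0$ small. Likelihood ratios involve $Q$ only on vectors orthogonal to $\mathbf 1$, so the term $J/k^2$ does not affect the law of $\rho$. Expanding the posterior gives
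$$\rho=\frac{\mathbf 1}k+\frac{\sqrt{\lambda\gamma}}k\Big(I-\frac Jk\Big)g+O(\gamma)\quad\text{in }L^2 .$$
Since $\mathbb E\rho=\mathbf 1/k$ and $\lambda<k^2$, for small $\gamma$ we have
$$\Psi(Q)=\frac J{k^2}+\frac{\lambda\gamma}{k^2}\Big(I-\frac Jk\Big)+O(\gamma^{3/2})\prec Q .$$

Apply Theorem 1.6 to $c=(e_a-e_b)/\sqrt2$ and to the vectors $\pm\sqrt\gamma\,\mathbf 1_U$, where $U$ ranges over the output classes. Since $c^\top Qc=\gamma$, with probability $1-o(1)$,
$$\big||U\cap V_a|-|U\cap V_b|\big|\le\sqrt{2\gamma}\,n+o(n).$$
As $\gamma$ is arbitrary, each output class is split evenly among the clusters, up to $o(n)$ vertices. ∎

## 5 Conclusion

In dense block models with weak signal, peeling determines, up to a logarithmic factor, which clusters can be found without storing almost the whole graph. For a fixed number of clusters, state evolution and the Kesten–Stigum bound give the exact limits. Three questions remain open.

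1. What is the right dependence on $\lambda$ in Theorem 1.4? Reaching constant $p-q$ seems to require using the fact that a streaming algorithm forgets, which a blackboard protocol does not.
2. In sparser graphs, must an algorithm below the threshold store a constant fraction of the edges? Lemma 2.3 is the main place where our proof uses density.
3. How many passes do the prominent clusters require, as a function of the number of peeling rounds?
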